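# The Rate of Convergence of Trust-Region Interior-Point SQP Algorithms with Truncated Conjugate-Gradient Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region interior-point SQP algorithms of Dennis, Heinkenschloss, and Vicente have a fast local rate when they take damped Newton steps. The steps proposed for large problems come instead from a conjugate-gradient iteration that stops when it reaches the bounds. In this paper the rate with these steps is analyzed, for exact Hessians and the Coleman–Li scaling.

Near a nondegenerate minimizer that has active bounds and satisfies the second-order sufficient conditions, the rate depends on the smallest and largest bound multipliers $\mu_{\min}$ and $\mu_{\max}$. With a fixed fraction-to-the-boundary parameter $\sigma$, no convergent sequence has a convergence factor below $(1-\sigma)^{\mu_{\min}/\mu_{\max}}$. A sharp upper bound is given for inner tolerances that tend to zero. If $\mu_{\min}<\mu_{\max}$ and a nonresonance condition holds, the local iteration with small tolerances is only linearly convergent from a set of starting points of density one, whatever rule is used to let $\sigma_k\to1$.

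For regularized linear-quadratic control problems with transversal junctions and fixed $\sigma$, the worst-case error in the objective after $k$ iterations has exact order $k^{-3}$. This holds in function space, and on discretizations until $k$ reaches the order of the inverse mesh size.

A change of two diagonal matrices, with a sufficiently small shift parameter, restores q-quadratic convergence. It also gives a mesh-independent linear rate on the linear-quadratic problems.

**Keywords.** SQP methods, trust-region methods, Coleman–Li affine scaling, truncated conjugate gradients, rate of convergence, mesh independence, optimal control.

**AMS subject classifications.** 49M37, 65F10, 90C30, 90C51

## 1. Introduction

In this paper we study how fast the algorithms of Dennis, Heinkenschloss, and Vicente [4] converge when their steps are computed by the inner iteration proposed for them. The algorithms solve

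$$\text{minimize } f(y,u)\quad\text{subject to}\quad C(y,u)=0,\quad a\le u\le b, \tag{1.1}$$

with states $y\in\mathbb R^m$ and controls $u\in\mathbb R^N$. They keep $u$ strictly between its bounds by the affine scaling of Coleman and Li [1], [2].

The local rate in [4, §9] is derived for damped Newton steps. For large problems, [4, §10.2] uses the conjugate-gradient method of Steihaug [12] and Toint [13] with one more stopping rule. The inner iteration ends when it reaches the box

$$\sigma_k(a-u_k)\le s\le\sigma_k(b-u_k),\qquad 0<\sigma\le\sigma_k<1. \tag{1.2}$$

The trust region becomes inactive near a solution, so one might expect the rates of inexact Newton methods [3]. The box, however, need not become inactive. The Newton step takes each active variable almost exactly to its bound, and conjugate gradients can overshoot in individual coordinates. We ask what rate survives.

Consider the minimization of $\mu_1u_1+\mu_2u_2$ over the unit square, with $0<\mu_1<\mu_2$. The Newton step is $-u$ and leads to the solution. The first conjugate-gradient direction has components $-\mu_iu_i$, and its step length exceeds $1/\mu_2$. If the trust region is inactive, the inner iteration therefore stops on its first segment, and

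$$u_i^+=(1-\sigma_k\mu_i/\mu_2)\,u_i. \tag{1.3}$$

The second variable blocks the next step too, however small it has become. For $\mu_2/\mu_1=1000$, each digit of $u_1$ costs at least 2300 outer iterations, for every choice of $\sigma_k$ and of the inner tolerance.

We show that this behavior is typical, and that it can be removed.

- At a nondegenerate second-order sufficient point with active bounds, Theorem 4.1 bounds the convergence factor from above (for vanishing tolerances) and from below (for fixed $\sigma$). Theorem 4.2 shows that letting $\sigma_k\to1$ does not help when the multipliers differ and a nonresonance condition holds.
- For linear-quadratic control problems and fixed $\sigma$, Theorem 5.1 gives the exact worst-case rate $k^{-(2+\nu)}$ in the objective. Here $\nu$ describes how the multiplier vanishes at the edge of the active set, and $\nu=1$ for a transversal junction.
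- Theorem 6.1 shows that a modified inner iteration, with the same truncation at the box and a suitable shift, gives q-quadratic convergence and a mesh-independent linear rate.

Other failures of the Coleman–Li method are known. Heinkenschloss, Ulbrich, and Ulbrich [7] showed that the Newton iteration can be slow without strict complementarity, and repaired it with a new scaling and a projection; see also [9]. The closest work is that of Ulbrich and Ulbrich [15]. They showed by example that in function space the damping of an exact Newton step can require very small step sizes near a nondegenerate solution, and they obtained superlinear convergence with a projection and a smoothing step. The effect studied here is caused by the inner iteration, and it occurs in two variables, where the damped Newton method is fast. Sublinear rates for first-order affine scaling methods appear in [14]. We know of no earlier rate analysis for conjugate gradients truncated at the box.

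Our tools have several sources. The use of residual polynomials and their smallest zeros goes back to Nemirovskii [10] and Hanke [6]. Hucker and Reiß [8] extended it to points between the iterates. Rebjock and Boumal [11] used such polynomials to obtain local rates for unconstrained trust-region methods. The preconditioner in Section 6 has the form of the scaling in the gradient method of Hager, Mair, and Zhang [5].

Section 2 states the algorithms and assumptions, and Section 3 describes the conjugate-gradient path. Sections 4 and 5 treat the local rate and the rate in function space. Section 6 contains the modification, and Section 7 the conclusions.

We write $x=(y,u)$, drop the outer index $k$ when possible, and mark the next iterate by $+$. The relation $\alpha\lesssim\beta$ means $\alpha\le c\beta$ for a constant $c$, and $\alpha\asymp\beta$ means that both $\alpha\lesssim\beta$ and $\beta\lesssim\alpha$. Arithmetic is exact.

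## 2. The algorithms

### 2.1. The trial step

Let $H$ be the Hessian of the Lagrangian at the adjoint multiplier $-C_y^{-T}\nabla_yf$, and put

$$W=\begin{pmatrix}-C_y^{-1}C_u\\ I\end{pmatrix},\qquad s^{\mathsf n}=\begin{pmatrix}-C_y^{-1}C\\0\end{pmatrix},$$

$$g=W^T\nabla f,\qquad \bar g=g+W^THs^{\mathsf n},\qquad \bar H=W^THW.$$

The Jacobian of $g$ is $W^TH$ [4, §4]. Let $v_i=u_i-a_i$ if $\bar g_i\ge0$ and $v_i=b_i-u_i$ otherwise, with $v_i=1$ if that bound is infinite. Put $V=\operatorname{diag}(v_i)$, which is $\bar D^2$ in [4], and $E=\operatorname{diag}(|g_i|)$.

The trial point is $x^+=x+s^{\mathsf n}+Ws$, where $s^{\mathsf n}$ is shortened if it exceeds the trust radius. The vector $s$ reduces the model

$$\psi(s)=\bar g^Ts+\tfrac12s^TAs,\qquad A=\bar H+G,\qquad G=EV^{-1},$$

within the box (1.2) and the trust region. The decoupled trust region bounds $\|V^{-1/2}s\|$, and the coupled one bounds the norm of $(C_y^{-1}C_us,\,V^{-1/2}s)$. In both cases $s$ is computed as follows, with $P=V$.

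**Algorithm 2.1** ([4, Algorithms 10.1 and 10.2]). Set $s^0=0$, $r^0=\bar g$, $d^0=-Pr^0$, and

$$\alpha_j=\frac{(r^j)^TPr^j}{(d^j)^TAd^j},\qquad s^{j+1}=s^j+\alpha_jd^j,\qquad r^{j+1}=r^j+\alpha_jAd^j,$$

$$\beta_{j+1}=\frac{(r^{j+1})^TPr^{j+1}}{(r^j)^TPr^j},\qquad d^{j+1}=-Pr^{j+1}+\beta_{j+1}d^j.$$

Follow the polygon through $s^0,s^1,\dots$, called the *path*. Stop where it first leaves the box or the trust region, or at the first vertex $s^j$, $j\ge1$, with $\|P^{1/2}r^j\|\le\epsilon_k\|P^{1/2}r^0\|$. A direction of nonpositive curvature is followed to the boundary.

### 2.2. Assumptions

In Sections 3 and 4 we assume the following.

- **A.1** Near $x_*$, the functions $f$ and $C$ have Lipschitz continuous second derivatives, and $C_y$ is nonsingular.
- **A.2** The point $x_*$ is a KKT point with active set $\mathcal A\ne\emptyset$ and free set $\mathcal F$. The multipliers $\mu_i=|g_i(x_*)|$, $i\in\mathcal A$, are positive, and $H_*=\bar H(x_*)_{\mathcal F\mathcal F}$ is positive definite.

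After changes of sign, all active bounds are lower bounds. Each $v_i$ with $i\in\mathcal F$ has at most two limit values as $x\to x_*$. Let $\Lambda$ be the finite set of eigenvalues of $V_{\mathcal F}^{1/2}H_*V_{\mathcal F}^{1/2}$ at these values, and put

$$\lambda_*=\min(\Lambda\cup\{\mu_{\min}\}).$$

The *local iteration* ignores the trust region and accepts every step. A *run* is a sequence that converges to $x_*$ and follows the local iteration for large $k$.

This covers the complete algorithms. Under the standing assumptions of [4], suppose that the Hessians are exact, that $s^{\mathsf n}$ is chosen as above, and that $s$ attains a fixed fraction of the Cauchy decrease, as it does in Algorithm 2.1. If $x_k\to x_*$, then the trust radius stays away from zero and all steps are eventually accepted [4, Theorem 9.1 and Lemma 9.2]. By Lemma 3.3(c) below, the trust region is then eventually inactive.

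Put $e=\|x-x_*\|$. Let $\chi=\|Dg\|+\|C\|$ be the stopping quantity of [4], where $D$ is defined like $V^{1/2}$ with $g$ in place of $\bar g$. The map $x\mapsto(C,g_{\mathcal F},u_{\mathcal A})$ has a nonsingular Jacobian at $x_*$, and $\bar g=g+O(\|C\|)$. Hence, near $x_*$,

$$e\asymp\|C\|+\|\bar g_{\mathcal F}\|+\|v_{\mathcal A}\|,\qquad \chi^2\asymp T:=L+\Phi+\|C\|^2, \tag{2.1}$$

where $L=\sum_{i\in\mathcal A}\mu_iv_i$ and $\Phi=\bar g_{\mathcal F}^TH_*^{-1}\bar g_{\mathcal F}$. In particular, $e^2\lesssim T\lesssim e$.

## 3. Intermediate results

Let $A$ be positive definite. For a point $s$ of the path put $r=\bar g+As$ and $\hat r=P^{1/2}r$, and let $\hat A=P^{1/2}AP^{1/2}$. There are polynomials $q$ and $p(\lambda)=1-\lambda q(\lambda)$ with

$$s=-P^{1/2}q(\hat A)\hat r^0,\qquad \hat r=p(\hat A)\hat r^0.$$

If $p_j$ belongs to the vertex $s^j$, then the polynomial of $s^j+td^j$ is

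$$p_j-t\lambda\pi_j,\qquad\text{where } \pi_0=p_0=1,\quad \pi_j=p_j+\beta_j\pi_{j-1}. \tag{3.1}$$

The first lemma is also valid in Hilbert space.

**Lemma 3.1.** *The path can be parametrized by $Z=-p'(0)$. On the segment that starts at $s^j$ we have $ds/dZ=-P\bar r^j$, where $\bar r^j$ is a convex combination of $r^0,\dots,r^j$.*

*Proof.* We have $d^j=-P\sum_{l\le j}\beta_{l+1}\cdots\beta_j\,r^l$. The coefficients are positive, and by (3.1) their sum is $\pi_j(0)=dZ/dt$. ∎

The next lemma follows from [8, Lemma 4.5 and Proposition 4.6] and standard facts. We include the short argument.

**Lemma 3.2.** *Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\hat A$. Then $1/\lambda_+\le\alpha_j\le1/\lambda_-$ and $\beta_j\le\lambda_+/\lambda_-$. At every point of the path,*

$$p(\lambda)=\prod_{l=1}^N(1-c_l\lambda),\quad 0\le c_l\le1/\lambda_-,\qquad\text{and}\qquad r^TA^{-1}r\le p(\lambda_-)\,\bar g^TA^{-1}\bar g. \tag{3.2}$$

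*Proof.* The bounds on $\alpha_j$ and $\beta_j$ are standard. The zeros of $p_j$ and $p_{j+1}$ are interlacing Ritz values in $[\lambda_-,\lambda_+]$. A proper convex combination $p$ of the two alternates in sign at the zeros of $p_{j+1}$ and at $+\infty$. This gives the factorization.

Let $\xi$ be the smallest zero of $p$, let $\varphi=p/(1-\lambda/\xi)$, and write $[\phi]=(\hat r^0)^T\hat A^{-1}\phi(\hat A)\hat r^0$ for a polynomial $\phi$. The polynomial $\varphi$ has degree $j$, and its leading coefficient has the sign of that of $p_j$. Orthogonality of the residuals gives $[\lambda p\varphi]\ge0$. Therefore

$$[p^2]=[p\varphi]-[\lambda p\varphi]/\xi\le[p\varphi].$$

Finally, $p\varphi\le0$ on $[\xi,\infty)$ and $p\varphi\le p\le p(\lambda_-)$ on $[\lambda_-,\xi]$. ∎

For use in Section 6, the third lemma allows $G=(1+\zeta)EV^{-1}$ with $0\le\zeta\le1$, and any diagonal $P$ with $P_{ii}\asymp v_i$. Put $\ell_i=P_{ii}G_{ii}$. In the original algorithm, $\zeta=0$ and $\ell_i=\mu_i+O(e)$ for $i\in\mathcal A$.

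**Lemma 3.3.** *The following hold for interior points $x$ near $x_*$, uniformly in $\zeta$.*

*(a) The matrix $\hat A$ differs by $O(\sqrt e)$ from the block diagonal matrix with blocks $\operatorname{diag}(\ell_i)_{i\in\mathcal A}$ and $P_{\mathcal F}^{1/2}H_*P_{\mathcal F}^{1/2}$. Its spectrum lies in a fixed compact subset of $(0,\infty)$.*

*(b) If $\varphi$ has degree at most $N$ and bounded coefficients, then*

$$(\varphi(\hat A)\hat r^0)_i=P_{ii}^{1/2}\big(\varphi(\ell_i)\bar g_i+O(e)\big),\qquad i\in\mathcal A. \tag{3.3}$$

*(c) Along the path, $\|s\|=O(e)$, $\|V^{-1/2}s\|=O(\sqrt e)$, and*

$$s_i=-v_i\Big(\frac{1-p(\ell_i)}{1+\zeta}+O(e)\Big),\qquad i\in\mathcal A. \tag{3.4}$$

*(d) The new point satisfies $C^+=O(e^2)$, $\bar g^+_{\mathcal F}=r_{\mathcal F}+O(e^2)$, and $v_i^+=v_i+s_i$ for $i\in\mathcal A$.*

*Proof.* Part (a) holds because $P_{\mathcal A}=O(e)$, $G_{\mathcal F}=O(e)$, and $\ell_i\asymp1$ on $\mathcal A$.

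The matrix $PA$ is bounded and $P\bar g=O(e)$. Hence $w^l=(PA)^lP\bar g=O(e)$ for $l\le N$. For $i\in\mathcal A$,

$$w_i^{l+1}=\ell_iw_i^l+P_{ii}(\bar Hw^l)_i=\ell_iw_i^l+P_{ii}O(e).$$

By induction, $w_i^l=P_{ii}(\ell_i^l\bar g_i+O(e))$. Since $\hat A^l\hat r^0=P^{-1/2}w^l$, this proves (b).

By (a) and (3.2), the coefficients of $q$ are bounded. Thus $s=-q(PA)P\bar g=O(e)$. Formula (3.4) follows from (b) and $P_{ii}\bar g_i=\ell_iv_i(1+O(e))/(1+\zeta)$. It implies the bound on $V^{-1/2}s$.

The full step has length $O(e)$ and solves the linearized constraints, so $C^+=O(e^2)$. Taylor expansion of $g$ gives $\bar g^+=\bar g+\bar Hs+O(e^2)=r-Gs+O(e^2)$. This proves (d). ∎

By (c), the only inequalities of (1.2) that the path can reach near $x_*$ are $s_i\ge-\sigma_kv_i$ with $i\in\mathcal A$.

## 4. Local rate of convergence

In this section $P=V$ and $\zeta=0$. Take any sequence of interior points tending to $x_*$, not necessarily consecutive iterates, and apply one local step at each. Pass to a subsequence on which:

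- the number of segments and the reason for stopping are constant;
- $\sigma_k\to\bar\sigma$ and $\hat A\to\hat A_*$;
- the coefficients $\alpha_j,\beta_j$ and the parameter $t$ of the last point converge.

We obtain a *limit path* of polynomials. It satisfies (3.1) with $\alpha_j>0$ and $\beta_j\ge0$. Its members have the product form (3.2) with $c_l\le1/\lambda_*$, and $\max_lc_l$ varies continuously along it. Let $p$ be its last polynomial, and let $\xi$ be the smallest zero of $p$.

**Lemma 4.1.** *The polynomial $p$ is not constant, and for $i\in\mathcal A$ the following hold.*

*(a) $v_i^+/v_i\to p(\mu_i)$. Along the limit path, the value at $\mu_i$ is nonincreasing and at least $1-\bar\sigma$. If the steps end at the box, then $\min_ip(\mu_i)=1-\bar\sigma$.*

*(b) If $\mu_i\ge\xi$, then $p(\mu_i)=0$.*

*(c) If $\xi\ge\mu_{\max}$, then*

$$p(\mu_i)\ge\max\big\{(1-\bar\sigma)^{\mu_i/\mu_{\max}},\ (1-\mu_i/\mu_{\max})^N\big\}.$$

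*Proof.* The limit, the lower bound, and the equality in (a) follow from (3.4). Since all $p_j(\mu_i)\ge0$, we have $\pi_j(\mu_i)\ge p_j(\mu_i)\ge0$, and (3.1) gives monotonicity. Either $\min_ip(\mu_i)\le1-\sigma$, or a full segment is completed and $-p'(0)\ge\alpha_0$. So $p$ is not constant.

If $\mu_i\ge\xi$, continuity of $\max_lc_l$ yields a polynomial on the limit path that vanishes at $\mu_i$. By (a), all later ones vanish there too. This is (b).

In (c) we have $c_l\mu_{\max}\le1$. Hence $1-c_l\mu_i\ge1-\mu_i/\mu_{\max}$. By Bernoulli's inequality, also $1-c_l\mu_i\ge(1-c_l\mu_{\max})^{\mu_i/\mu_{\max}}$. Multiply over $l$ and use (a). ∎

**Lemma 4.2.** *Let $\rho>\rho_*:=1-\sigma\lambda_*/\mu_{\max}$. There are $\omega,\bar\epsilon>0$ and a neighborhood of $x_*$ in which every local step with tolerance at most $\bar\epsilon$ satisfies*

$$T_\omega^+\le\rho\,T_\omega,\qquad T_\omega:=L+\omega(\Phi+\|C\|^2).$$

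*Proof.* Choose $\omega$ with $\rho_*(1+\omega)<\rho$. If the claim fails, it fails along a sequence of points tending to $x_*$ with tolerances tending to zero. Pass to a limit path. Lemma 3.3(a),(d) and $e^2\lesssim T$ give

$$\bar g^TA^{-1}\bar g=(1+o(1))(L+\Phi),\qquad \Phi^+\le r^TA^{-1}r+o(T),\qquad \|C^+\|^2=o(T).$$

Suppose that the steps end by the residual test. Then $\|\hat r\|^2=o(T)$, so $\Phi^+=o(T)$. By (3.3), $\sum_ip(\mu_i)^2v_i=o(T)$, and hence $L^+=o(T)$. This contradicts the failure of the claim.

Suppose that the steps end at the box. The polynomial $p$ is convex and decreasing on $[0,\xi]$. If $\xi\ge\mu_{\max}$, then $p(\mu_{\max})\le1-\sigma$, and convexity gives $p(\lambda_*)\le\rho_*$. If $\xi<\mu_{\max}$, then $p(\lambda_*)\le1-\lambda_*/\xi\le\rho_*$.

Thus $p\le\rho_*$ on $[\lambda_*,\xi]$, an interval that contains the smallest eigenvalue of $\hat A_*$. By Lemma 4.1(b), $p(\mu_i)\le\rho_*$ for every $i\in\mathcal A$. With (3.2) we obtain

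$$L^+\le\rho_*L+o(T),\qquad \Phi^+\le\rho_*(L+\Phi)+o(T).$$

So $T_\omega^+\le(\rho_*(1+\omega)+o(1))T_\omega$, again a contradiction. ∎

Fix $\bar\epsilon$ corresponding to some $\rho<1$. By (2.1), the local iteration with $\epsilon_k\le\bar\epsilon$ converges r-linearly from every interior point sufficiently close to $x_*$.

**Theorem 4.1.** *Under A.1 and A.2, every run has the following properties.*

*(i) If $\epsilon_k\to0$, then $\limsup_k\chi_k^{2/k}\le1-\sigma\lambda_*/\mu_{\max}$.*

*(ii) If $\sigma_k=\sigma$ for all $k$, then for arbitrary tolerances*

$$\liminf_k\frac{(v_{k+1})_i}{(v_k)_i}\ge(1-\sigma)^{\mu_i/\mu_{\max}},\qquad i\in\mathcal A.$$

*In particular, $\liminf_ke_k^{1/k}$ and $\liminf_k\chi_k^{2/k}$ are at least $(1-\sigma)^{\mu_{\min}/\mu_{\max}}$.*

*(iii) If $\sigma_k=\sigma$ and $\Lambda\subset(0,\mu_{\max}/\sigma)$, then eventually every step is the Cauchy step, and $(v_{k+1})_i/(v_k)_i\to1-\sigma\mu_i/\mu_{\max}$ for $i\in\mathcal A$. If also $\lambda_*=\mu_{\min}$ and $\epsilon_k\to0$, the bound in (i) is attained.*

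*Proof.* Part (i) follows from Lemma 4.2 and (2.1).

In (ii), every limit path has $p(\mu_{\max})\ge1-\sigma>0$. By Lemma 4.1(b), $\xi>\mu_{\max}$. Now apply Lemma 4.1(c), together with $e\ge v_i$ and $\chi^2\gtrsim v_i$.

In (iii), Lemma 3.2 shows that every limit of $\alpha_0$ exceeds $\sigma/\mu_{\max}$. So the path reaches the box inside its first segment. By Lemma 4.1(a), $p(\lambda)=1-\sigma\lambda/\mu_{\max}$. ∎

**Remark 4.1.** The value $\sigma=0.99995$ used in [4] has $\log(1/(1-\sigma))<10$. If $\lambda_*=\mu_{\min}$, the two bounds therefore determine the asymptotic number of iterations per digit within a factor of ten. This number is proportional to $\mu_{\max}/\mu_{\min}$. The largest eigenvalue of the reduced Hessian does not enter.

The first lower bound in Lemma 4.1(c) is void when $\sigma_k\to1$. The second is not, but we must show that $\xi\ge\mu_{\max}$. Fix $i_0\in\mathcal A$ with $\mu_{i_0}<\mu_{\max}$, and define the cones

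$$\mathcal K_M=\{x:\ v_i\le Mv_{i_0}\ \text{ for all } i\in\mathcal A \text{ with } \mu_i=\mu_{\max}\}.$$

**Theorem 4.2.** *Assume A.1, A.2, $\mu_{i_0}<\mu_{\max}$, and the nonresonance condition $\mu_{\max}\notin\Lambda$. Let $\sigma_k\in[\sigma,1)$ and $\epsilon_k\le\bar\epsilon$ be arbitrary. For each $M$, the local iteration started at an interior point of $\mathcal K_M$ sufficiently close to $x_*$ converges to $x_*$ and satisfies*

$$\liminf_k\frac{(v_{k+1})_{i_0}}{(v_k)_{i_0}}\ge\Big(1-\frac{\mu_{i_0}}{\mu_{\max}}\Big)^N>0.$$

*Hence the starting points from which convergence is r-linear and not r-superlinear have density one at $x_*$, relative to the set $a<u<b$.*

*Proof.* Write $\mu=\mu_{\max}$. We claim that $\xi\ge\mu$ for every limit path formed from points of $\mathcal K_M$.

Suppose that $\xi<\mu$. Consider the first polynomial on the limit path that vanishes at $\mu$. Its smallest zero is $\mu$, so it is not the last polynomial. By Lemma 4.1(a), all later polynomials vanish at $\mu$.

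On a segment that starts with $p_l(\mu)>0$, the value at $\mu$ decreases strictly. So the polynomial in question is a vertex $p_j$ with $p_{j-1}(\mu)>0$. The next segment gives $0=\pi_j(\mu)=\beta_j\pi_{j-1}(\mu)$, and hence $\beta_j=0$ in the limit. Along the sequence, this says

$$\|\hat r^j\|=o(\|\hat r^{j-1}\|).$$

Along the sequence, let $\xi_j\to\mu$ be the smallest zero of $p_j$. Put $\varphi=p_j/(1-\lambda/\xi_j)$ and $z=\varphi(\hat A)\hat r^0$. The leading coefficient of $\varphi$ is $\xi_j\alpha_{j-1}$ times that of $p_{j-1}$. By orthogonality,

$$z^T\hat r^{j-1}=\xi_j\alpha_{j-1}\|\hat r^{j-1}\|^2.$$

Thus $\|z\|\gtrsim\|\hat r^{j-1}\|$, and

$$(I-\hat A/\xi_j)z=\hat r^j=o(\|z\|). \tag{4.1}$$

Every limit of $z/\|z\|$ is therefore an eigenvector of $\hat A_*$ for the eigenvalue $\mu$. Since $\mu\notin\Lambda$, it is supported on the indices $i\in\mathcal A$ with $\mu_i=\mu$. By (3.3) and the definition of $\mathcal K_M$, we get $\|z\|\lesssim\sqrt{v_{i_0}}$.

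The limit of $p_j$ is positive at $\mu_{i_0}$, so (3.3) also gives $\|\hat r^j\|\gtrsim\sqrt{v_{i_0}}$. This contradicts (4.1) and proves the claim.

Since $p$ is not constant and $\xi\ge\mu$, we have $p(\mu)<p(\mu_{i_0})$. By Lemma 4.1(a), every step from a point of $\mathcal K_M$ sufficiently close to $x_*$ ends in $\mathcal K_M$. Lemma 4.2 keeps the iterates close to $x_*$ and gives convergence. Lemma 4.1(c) gives the lower bound.

Finally, the proportion of interior points of a small ball about $x_*$ that lie in $\mathcal K_M$ does not depend on the radius, and it tends to one as $M\to\infty$. ∎

**Remark 4.2.** Ignoring the box in the inner iteration and damping afterwards is not a remedy by itself. In the example of Section 1, the squared relative residual after one segment is at most $(\mu_2/\mu_1)^4u_2/u_1$. If this is at most $\epsilon_k^2$, the inner iteration stops, and damping gives (1.3) again. Let $1-\sigma_k=O(\chi_k)$, and let $\epsilon_k$ be any fixed positive power of $\chi_k$. Then $u_2/u_1$ decreases superlinearly and $\epsilon_k$ only linearly. So the condition persists once it holds close enough to the solution.

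## 5. Rate of convergence in function space

In a discretized control problem, $\mu_{\min}$ typically tends to zero with the mesh size. We now give estimates that do not depend on the dimension.

Let the state equation be linear, the objective quadratic, and the starting point feasible. Then $s^{\mathsf n}=0$, $\bar g=g$, and the actual and predicted decreases agree. Every step is accepted and the trust radius never decreases. So either trust region contains a fixed ball $\|V^{-1/2}s\|\le\delta$. The algorithm acts on the reduced problem

$$\text{minimize } \hat f(u)=\langle f_0,u\rangle+\tfrac12\langle u,(\gamma I+K)u\rangle\quad\text{subject to } 0\le u\le1, \tag{5.1}$$

with $g=\nabla\hat f(u)$. We pose it in $L^2(\Omega)$, where $\Omega$ is a probability space. Finite spaces represent discretizations. Iterates satisfy $0<u<1$, and all pointwise statements hold almost everywhere.

Let $u_*$ be the solution, put $\mu=\nabla\hat f(u_*)$, and define

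$$B_t=\{|\mu|+\min(u_*,1-u_*)\le t\},\qquad J_t=\{u_*=0,\ \mu\le t\}.$$

- **B.1** We have $\gamma>0$ and $f_0\in L^\infty$. The operator $K$ is self-adjoint and positive semidefinite, with $\|Kw\|_\infty\le\kappa\|w\|$.
- **B.2** There are $\nu>0$, $M\ge1$, $t_0\in(0,1]$, and $0\le h\le\vartheta t_0$, where $\vartheta=(2M^2)^{-1/\nu}$, such that
$$\operatorname{meas}B_t\le Mt^\nu\quad(t\ge h),\qquad \operatorname{meas}J_t\ge t^\nu/M\quad(h\le t\le t_0).$$

Assumption B.1 holds, for example, for distributed control of the Poisson equation in up to three dimensions with an $L^2$ tracking term. In B.2, $h$ is the resolution of the discretization, and $h=0$ in function space. Upper bounds on such level sets are familiar from [15].

A transversal junction has $\nu=1$. An example is $\Omega=(0,1)$, $\gamma=1$, $K=0$, $f_0(t)=t-\frac12$, together with its piecewise constant discretizations.

Let $\sigma_k=\sigma$. The inner iteration may also be stopped at any vertex $s^j$, $j\ge1$, by any rule. Constants depend only on $\gamma,\kappa,\|f_0\|_\infty,\nu,M,t_0,\sigma,\delta$, and not on $\Omega$ or $h$.

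Put $\Delta=\hat f(u)-\hat f(u_*)$ and $w=u-u_*$. Since $\mu w\ge0$ pointwise, expansion of $\hat f$ at $u_*$ and at $u$ gives

$$\int|\mu w|+\frac\gamma2\|w\|^2\ \le\ \Delta\ \le\ \int\min\Big\{v|g|,\ \frac{g^2}{2\gamma}\Big\}. \tag{5.2}$$

Assumption B.2 and the inclusion $J_{\vartheta t}\subset B_{\vartheta t}$ imply

$$\operatorname{meas}\{\vartheta t<\mu\le t\}\ge t^\nu/(2M),\qquad h/\vartheta\le t\le t_0. \tag{5.3}$$

We also use $\|g\|_\infty\le\Gamma:=\|f_0\|_\infty+\gamma+\kappa$.

The next lemma shows that strongly active points limit the parameter $Z$ of Lemma 3.1, and that this slows down the weakly active points.

**Lemma 5.1.** *Under B.1 and B.2 there are constants $\Delta_*,c>0$ with the following property. If $\Delta\le\Delta_*$, then at every point where $u_*=0$ and $\mu+\gamma u\ge\kappa\sqrt{2\Delta/\gamma}$,*

$$\frac1{u^+}\le\frac{1+c(\mu+\sqrt\Delta)}{u}+c. \tag{5.4}$$

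*Proof.* Along the path, $u+s$ is feasible and $\hat f(u+s)-\hat f(u)\le\psi(s)\le0$. By (5.2), $\|Kw\|_\infty\le\kappa\sqrt{2\Delta/\gamma}$ and $\|Ks\|_\infty\lesssim\sqrt\Delta$.

At the points in the statement, $g=\mu+\gamma u+Kw\ge0$, so $v=u$. Put $z=-s/u$. Then $z\le\sigma$, and

$$r=g(1-z)-\gamma uz+Ks. \tag{5.5}$$

By Lemma 3.1, $dz/dZ$ is a convex combination of earlier values of $r$.

Put $\mu_0=\vartheta t_0$. By (5.2) and (5.3), there is a set of positive measure on which $\mu\ge\mu_0$ and $u\lesssim\Delta$. If $\Delta_*$ is small, then on this set $g\ge\mu_0/2$ and $\gamma u+|Ks|\le(1-\sigma)\mu_0/4$. There (5.5) gives

$$r\ge\frac{\mu_0}2\Big(\frac{1+\sigma}2-z\Big)>0.$$

So $z$ increases along the path, and $dz/dZ$ obeys the same lower bound with the current value of $z$. Integration gives $(1+\sigma)/2-z\le\exp(-\mu_0Z/2)$. Since $z\le\sigma$, the path ends with

$$Z\le\frac2{\mu_0}\log\frac2{1-\sigma}. \tag{5.6}$$

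Now take any point as in the statement. By (5.5), $|dz/dZ|$ is at most $g+c\sqrt\Delta$ plus $\Gamma+\gamma$ times the largest earlier value of $|z|$. Gronwall's inequality and (5.6) give

$$|z|\lesssim g+\sqrt\Delta\lesssim\mu+u+\sqrt\Delta.$$

Finally, $1/u^+=1/(u(1-z))\le(1+|z|/(1-\sigma))/u$, which proves (5.4). ∎

**Theorem 5.1.** *Assume B.1, B.2, and $\sigma_k=\sigma$. There are constants $c,c_0>0$ such that the following hold.*

*(i) From every starting point, $\Delta_k\lesssim\max\{1/k,h\}^{2+\nu}$ for $k\ge1$.*

*(ii) If $u_0\ge\tau>0$ on $J_{t_0}$, then $\Delta_k\ge\tau\exp(-c\sqrt k)$ for $1\le k\le(\vartheta t_0/h)^2$.*

*(iii) Let $0<\tau\le t_0$. If $u_0\ge\tau$ on $J_\tau$, $\Delta_0\le c_0$, and $\kappa\sqrt{\Delta_0}\le c_0\tau$, then*

$$\Delta_k\gtrsim(k+1/\tau)^{-(2+\nu)}\qquad\text{as long as } k+1/\tau\le1/h.$$

*Such starting points exist within $L^\infty$-distance $\tau$ of $u_*$ whenever $\tau\ge h$ and $\tau$ is below a positive constant.*

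*Proof.* (i) Put $\Pi=\int vg^2$ and $t_1=\min\{\sigma,\delta,\frac12\}/\Gamma$. Since $\langle d^0,Ad^0\rangle\le2\Gamma\Pi$, the point $t_1d^0$ lies on the first segment. It also lies in the box and in the trust region. The model decreases along the path, so

$$\Delta-\Delta^+\ge t_1\Pi/2.$$

For $t>0$, split the last integral in (5.2) over the set where $|g|\ge t$ or $v\ge t$, and its complement. The first part is at most $c\Pi/t$. On the complement the integrand is at most $t^2$. There $g=\mu+\gamma w+Kw$ and $\mu w\ge0$ give

$$|\mu|+\gamma|w|\le t+c\sqrt\Delta,\qquad \min(u_*,1-u_*)\le t+|w|.$$

Hence

$$\Delta\le c\Pi/t+t^2\operatorname{meas}B_{c(t+\sqrt\Delta)}.$$

Put $\phi=\Delta^{1/(2+\nu)}$. It is bounded, so $\sqrt\Delta\lesssim\phi$. If $\phi\ge h$, take $t=\varepsilon\phi$ with $\varepsilon\le1$. By B.2, the last term is at most a constant times $\varepsilon^2\Delta$. A small fixed $\varepsilon$ gives $\Pi\gtrsim\phi\Delta$, and therefore $1/\phi^+\ge1/\phi+c_1$. Since $\phi_k$ is nonincreasing,

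$$\phi_k\le\max\{h,\ (1/\phi_0+c_1k)^{-1}\}. \tag{5.7}$$

(ii) Fix $k$, put $t=t_0/\sqrt k$, and consider the points with $\vartheta t<\mu\le t$. Note that $h\le\vartheta t$. The box always gives $u_{l+1}\ge(1-\sigma)u_l$. We use this for $l<l_0=\lceil1/(\vartheta t)\rceil$, and for all $l$ if $k$ is below a fixed constant.

For $l\ge l_0$, part (i) gives $\sqrt{\Delta_l}\lesssim t^{1+\nu/2}$. So for large $k$, Lemma 5.1 applies at these points with a factor at most $1+ct$. In all cases,

$$1/u_k\le\big((1-\sigma)^{-l_0}/\tau+ck\big)\exp(ctk)\le\exp(c'\sqrt k)/\tau.$$

Insert this in $\Delta_k\ge\int|\mu w_k|$ and use (5.3).

(iii) Put $\tau_l=(l+1/\tau)^{-1}$ and fix $k$ with $\tau_k\ge h$. Then $kh\le1$. By (5.7), $\sum_{l<k}\sqrt{\Delta_l}\lesssim1$, and $l\phi_l\lesssim1$ for $l\le k$. Consequently

$$\frac{\kappa\sqrt{\Delta_l}}{\tau_l}\le\frac{\kappa\sqrt{\Delta_0}}\tau+\kappa\,(l\phi_l)\,\phi_0^{\nu/2},\qquad l\le k. \tag{5.8}$$

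The right side is as small as we wish if $c_0$ is small. We also require $c_0\le\Delta_*$.

On $J_{\tau_k}$ we have $k\mu\le1$. Suppose that (5.4) holds there at iterations $0,\dots,l-1$, where $l\le k$. Then

$$1/u_l\le(1/\tau+cl)\exp\Big(ck\mu+c\sum_{j<k}\sqrt{\Delta_j}\Big)\le c_2/\tau_l,$$

with $c_2$ independent of $c_0$. By (5.8), a small $c_0$ ensures $\gamma u_l\ge\kappa\sqrt{2\Delta_l/\gamma}$. So (5.4) also holds at iteration $l$.

By induction, $u_k\ge\tau_k/c_2$ on $J_{\tau_k}$. Now (5.2) and B.2 give $\Delta_k\gtrsim\tau_k^{2+\nu}$.

For the last assertion, take $u_0=\tau$ on $J_\tau$ and $u_0=(1-\tau^{2+\nu})u_*+\tau^{2+\nu}/2$ elsewhere. Since $J_\tau\subset B_\tau$, we get $\Delta_0\lesssim\tau^{2+\nu}$. The hypotheses then hold for small $\tau$. ∎

Thus every problem in this class has worst-case rate exactly $k^{-(2+\nu)}$ when $h=0$. The upper bound uses only the Cauchy step, so further conjugate-gradient iterations do not improve the worst-case order. By (ii), when $h=0$ no starting point that is bounded away from the lower bound gives linear convergence.

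## 6. A modification with fast convergence

Section 4 traces the slow rate to one fact: the largest $\ell_i$ need not lie at the bottom of the spectrum of $\hat A$. We therefore use a preconditioner that moves all $\ell_i$, $i\in\mathcal A$, to the bottom. We also enlarge $G$ slightly, so that the Newton point lies inside the box.

**Algorithm 6.1.** Choose $\theta>0$ and $R_0>0$. At iteration $k$:

1. Set $\eta_k=\|C_k\|+\|V_k\bar g_k\|$, $\zeta_k=\min\{1,R_k\eta_k\}$, $\sigma_k=\max\{\sigma,1-\zeta_k/4\}$, and $\epsilon_k=\min\{\frac12,\eta_k^{3/2}\}$.
2. Run Algorithm 2.1 with
$$G=(1+\zeta_k)EV^{-1},\qquad P=(\theta I+G)^{-1}.$$
3. Set $R_{k+1}=2R_k$ if the path ended at the box, and $R_{k+1}=R_k$ otherwise.
4. If the step gives less than half the Cauchy decrease in the original model $\psi_0$ (the model with $\zeta=0$), replace it by the Cauchy step.

An inner iteration costs the same as before. By Step 4, the first-order global convergence theorem [4, Theorem 7.1] remains valid under its assumptions.

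**Theorem 6.1.** *Let the algorithms of [4] use exact Hessians, the quasi-normal step of Section 2, and Algorithm 6.1.*

*(i) Suppose that the standing assumptions of [4] hold, that $x_k\to x_*$ with A.1 and A.2, and that $H_*-\theta I$ is positive definite. Then only finitely many paths end at the box, and $x_k\to x_*$ q-quadratically.*

*(ii) For problem (5.1) under B.1 alone, with $\theta\le\gamma$, every iteration satisfies*

$$\Delta_{k+1}\le(1-t_2/5)\,\Delta_k,\qquad t_2=\min\{\sigma,\ \delta,\ \theta/(\gamma+\kappa)\}.$$

*Proof.* (i) We have $P_{ii}\asymp v_i$, so Lemma 3.3 applies. As in Section 2.2, the steps are eventually accepted and the trust region is inactive. By (2.1), $\eta\asymp e$.

For a vector $z$ put $w=P^{1/2}z$. Since $H_*-\theta I$ is positive definite and $P_{\mathcal A}=O(e)$,

$$z^T(\hat A-I)z=w^T(\bar H-\theta I)w\ge-c\|w_{\mathcal A}\|^2\ge-c'e\|z\|^2.$$

Thus $\lambda_-\ge1-O(e)$, while $\ell_i\le1$. Each factor of $p(\ell_i)$ in (3.2) lies in $[-O(e),1]$. Hence $p(\ell_i)\ge-O(e)$ along the whole path. By (3.4), there is a constant $c$ with

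$$-s_i/v_i\le1-\zeta/2+ce,\qquad i\in\mathcal A.$$

Since $\sigma_k\ge1-\zeta_k/4$, the path does not reach the box when $\zeta_k>4ce_k$. For large $k$, this holds whenever $R_k$ exceeds a fixed constant. So $R_k$ is doubled only finitely often, and $\zeta_k=O(e_k)$.

The path therefore eventually ends by the residual test, with

$$\|\hat r\|\le\epsilon_k\|\hat r^0\|=O(e^{3/2})\,O(e^{1/2})=O(e^2).$$

Lemma 3.3(d) gives $\bar g_{\mathcal F}^+=O(e^2)$ and $C^+=O(e^2)$. By (3.3), $v_i|p(\ell_i)|=O(e^2)$. Then (3.4) gives

$$v_i^+=v_i\Big(\frac{\zeta+p(\ell_i)}{1+\zeta}+O(e)\Big)=O(e^2),\qquad i\in\mathcal A.$$

By (2.1), $e^+=O(e^2)$.

It remains to show that Step 4 keeps this step. Let $A_0$ be the matrix of $\psi_0$. Since $V^{1/2}A_0V^{1/2}$ is uniformly positive definite, $A_0\preceq A\preceq(1+O(\zeta))A_0$. Hence

$$-\psi_0(s)\ge-\psi(s)=\tfrac12\big(\bar g^TA^{-1}\bar g-r^TA^{-1}r\big)\ge(1-o(1))\,\tfrac12\,\bar g^TA_0^{-1}\bar g.$$

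The quantity $\frac12\bar g^TA_0^{-1}\bar g$ is the largest possible decrease of $\psi_0$. So Step 4 is eventually inactive.

(ii) Put $\Pi=\langle g,Pg\rangle$. Since $\zeta\le1$ and $\theta\le\gamma$,

$$Pg^2\ge\frac{vg^2}{\theta v+2|g|}\ge\frac25\min\Big\{v|g|,\frac{g^2}{2\gamma}\Big\}.$$

By (5.2), $\Pi\ge2\Delta/5$.

The direction $d^0=-Pg$ satisfies $|d^0|\le v$, $\|V^{-1/2}d^0\|\le1$, and $\langle d^0,Ad^0\rangle\le(\gamma+\kappa)\Pi/\theta$. So $t_2d^0$ lies on the first segment, in the box, and in the trust region. The path thus decreases $\psi$ by at least $t_2\Pi/2\ge t_2\Delta/5$.

Finally, $\hat f(u+s)-\hat f(u)\le\psi_0(s)\le\psi(s)$, and Step 4 can only lower $\psi_0$. ∎

For problem (5.1) we have $H_*\succeq\gamma I$, so any $\theta<\gamma$ meets the conditions on $\theta$ in both parts. The constants in part (i) may depend on the mesh.

## 7. Conclusions

Stopping conjugate gradients at the bounds changes the rate of the trust-region interior-point SQP algorithms. Under the assumptions of Section 4, the rate is linear and is limited by the ratio of the bound multipliers. For the control problems of Section 5 with $\nu=1$, reducing the objective error to $\varepsilon$ takes on the order of $\varepsilon^{-1/3}$ iterations in the worst case, on all sufficiently fine meshes. Algorithm 6.1 needs $O(\log(1/\varepsilon))$ iterations on every mesh, and it converges q-quadratically under the assumptions of Theorem 6.1(i).

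Two questions remain open. First, we have proved the matching lower bound $k^{-(2+\nu)}$ only for the starting points in Theorem 5.1(iii). For general starting points bounded away from the lower bound, we have only the weaker estimate (ii). Second, our theorems concern the scaling for which the local theory of [4] is developed. The computations in [4, §11] use quasi-Newton matrices and the distance to the bounds in place of its square root, and our results do not describe that variant.

## References

[1] T. F. Coleman and Y. Li, *On the convergence of interior-reflective Newton methods for nonlinear minimization subject to bounds*, Math. Programming, 67 (1994), pp. 189–224.

[2] T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[3] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

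[4] J. E. Dennis, M. Heinkenschloss, and L. N. Vicente, *Trust-region interior-point SQP algorithms for a class of nonlinear programming problems*, Tech. Rep. TR94-45, Rice University, revised December 1996; SIAM J. Control Optim., 36 (1998), pp. 1750–1794. Our numbering follows the report.

[5] W. W. Hager, B. A. Mair, and H. Zhang, *An affine-scaling interior-point CBB method for box-constrained optimization*, Math. Programming, 119 (2009), pp. 1–32.

[6] M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, Harlow, 1995.

[7] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Programming, 86 (1999), pp. 615–635.

[8] L. Hucker and M. Reiß, *Early stopping for conjugate gradients in statistical inverse problems*, arXiv:2406.15001.

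[9] C. Kanzow and A. Klug, *On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints*, Comput. Optim. Appl., 35 (2006), pp. 177–197.

[10] A. S. Nemirovskii, *The regularizing properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. Math. Phys., 26 (1986), pp. 7–16.

[11] Q. Rebjock and N. Boumal, *Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices*, arXiv:2311.07404.

[12] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.

[13] P. L. Toint, *Towards an efficient sparsity exploiting Newton method for minimization*, in Sparse Matrices and Their Uses, I. S. Duff, ed., Academic Press, New York, 1981, pp. 57–87.

[14] P. Tseng, I. M. Bomze, and W. Schachinger, *A first-order interior-point method for linearly constrained smooth optimization*, Math. Programming, 127 (2011), pp. 399–424.

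[15] M. Ulbrich and S. Ulbrich, *Superlinear convergence of affine-scaling interior-point Newton methods for infinite-dimensional nonlinear problems with pointwise bounds*, SIAM J. Control Optim., 38 (2000), pp. 1938–1984.
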